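# C-Adam Along Every Line of Sight: A Hidden Fourth Moment and an Optimal Full-Matrix Form

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimizer C-Adam maintains a non-decreasing second moment along each coordinate axis. Its recursion makes sense along any direction, and we ask how closely one non-decreasing matrix, computed online, can reproduce it along all directions at once. We first show that C-Adam computes, up to absolute constants, the root of a fourth moment of its $(1-\beta_2)^{-2}$ largest gradients, whatever their order. The recursion has a unique extension to matrices that commutes with linear changes of variables. We prove that this extension is optimal among all online non-decreasing rules, up to a constant independent of the dimension, the horizon and $\beta_2\ge 1/2$. We also determine how much is gained when the matrix is allowed to decrease. As a by-product, the streaming ellipsoid algorithm of Makarychev, Manoj and Ovsiankin is shown to be optimal among all algorithms with nested ellipsoids.

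## 1 Introduction

Adaptive optimizers differ mainly in what they remember about past gradients. AdaGrad [1] keeps the sum of their squares and Adam [2] keeps a moving average. Since this average can decrease, Adam can fail to converge, and AMSGrad [3] therefore keeps its running maximum. Kumari, Shyam Kumar and Sushmitha [4] recently proposed C-Adam, whose second moment is meant to be non-decreasing without being too large. It feeds the stored value back into the moving average and then moves only part of the way towards the result. They call this a line-of-sight update.

C-Adam looks along the $d$ coordinate axes only. A full matrix can also record correlations between coordinates [1, 5], but it is not clear that the two aims of C-Adam remain compatible for matrices. Raising a matrix in one direction also raises it in most others, and a non-decreasing rule can never undo this. We therefore ask the following question.

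*Run the C-Adam recursion on the components of the gradients along an arbitrary direction. How well can a single non-decreasing matrix, computed online, reproduce the result for every direction?*

The closest earlier work is in streaming geometry. John's theorem [6] approximates any one squared norm by a quadratic form within a factor $d$. Makarychev, Manoj and Ovsiankin [7] approximate the symmetric convex hull of a stream by nested ellipsoids within a factor $O(\sqrt{d\log(R+1)})$, where $R$ bounds the aspect ratio. Woodruff and Yasuda [8] obtain related results and treat $\ell_p$ norms by online Lewis-type weights. The lower bound in [7] concerns approximation of John's ellipsoid and does not grow with $R$. The lower bound in [9] does grow with $R$, but it concerns non-symmetric bodies and also restricts how an inner ellipsoid may change. To our knowledge, it was not known whether nestedness alone forces the logarithm.

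We answer the question up to absolute constants. Let $\kappa\ge27d^3$ bound the factor by which the second moment grows, and put $L=d\log\kappa$. For $d\ge2$ and a horizon $T\ge L$, the best possible factor has order

$$
\begin{cases}
\sqrt L, & T\le(1-\beta_2)^{-2},\\
(1-\beta_2)\sqrt{LT}, & (1-\beta_2)^{-2}\le T\le L(1-\beta_2)^{-2},\\
L, & T\ge L(1-\beta_2)^{-2}.
\end{cases}
$$

The matrix form of C-Adam itself attains this order in all three regimes. Shorter horizons are covered as well.

Section 2 fixes the notation. Section 3 identifies the statistic that C-Adam computes, introduces the matrix form and proves the upper bound. Section 4 proves the matching lower bound, treats rules that may decrease, and derives the consequence for streaming ellipsoids. Section 5 lists the limitations.

## 2 Preliminaries

We write $a_+=\max(a,0)$, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. For symmetric matrices, $A[z]=z^\top Az$, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. Throughout, $\epsilon>0$, $\beta_2\in[1/2,1)$ and $\gamma=1-\beta_2$.

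Given inputs $X_t\ge0$ and an initial value $\tilde v_0>0$, the recursion of [4] is

$$
v_t=\beta_2\tilde v_{t-1}+\gamma X_t,\qquad
\lambda_t=\frac{\tilde v_{t-1}}{\max(\tilde v_{t-1},v_t)},\qquad
\tilde v_t=\lambda_t\tilde v_{t-1}+(1-\lambda_t)\max(\tilde v_{t-1},v_t).\tag{1}
$$

For gradients $g_1,\dots,g_T\in\mathbb R^d$ and a direction $z\ne0$, let $\tilde v_t(z)$ be the output of (1) with

$$X_t=\langle g_t,z\rangle^2,\qquad \tilde v_0=\epsilon\|z\|^2 .$$

The choices $z=e_i$ give C-Adam, with the stabilizer $\epsilon$ placed in the initial value. The gradients are arbitrary, so our upper bounds hold for every momentum and step size. Conversely, every gradient sequence arises from linear losses.

A sequence has **range at most $\kappa$** if $\tilde v_T(z)\le\kappa\epsilon\|z\|^2$ for all $z$. If $\|g_t\|\le M$ for all $t$, Lemma 3.1 below shows that $\kappa=\max(1,M^2/\epsilon)$ is admissible.

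An **online rule** outputs a positive semidefinite matrix $V_t$ after seeing $g_1,\dots,g_t$. It may know all the parameters, use random bits and have unlimited memory. It has **distortion at most $\Lambda$** if, for every sequence of length $T$ and range at most $\kappa$, almost surely

$$\tilde v_t(z)\le V_t[z]\le\Lambda\,\tilde v_t(z)\qquad(1\le t\le T,\ z\ne0).$$

For $t\ge2$, let $\delta_t$ be the least number in $[0,1]$ with $V_t\succeq(1-\delta_t)V_{t-1}$. The rule **forgets at most $B$** if $\sum_t\delta_t\le B$ always holds. The case $B=0$ is that of **non-decreasing** rules.

In statements involving $\kappa$, we assume $d\ge2$ and $\kappa\ge27d^3$. We put

$$L=d\log\kappa,\qquad \Psi(n)=\sqrt n+\min\{n,\gamma\sqrt{nT}\}.$$

The function $\Psi$ is increasing, and $\Psi(cn)\le c\Psi(n)$ for $c\ge1$.

We use one external result, John's theorem [6]: for every norm $|\cdot|$ on $\mathbb R^d$ there is a positive definite $H$ with $|z|^2\le H[z]\le d|z|^2$ for all $z$.

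## 3 Revisiting the Second Moment of C-Adam: Introduction of Full-Matrix C-Adam

We begin with the scalar recursion. As in [4], a step falls into one of two cases. Here the cases may alternate in any pattern. For $q\ge0$, define

$$y=\gamma(q-1)_+,\qquad \phi(q)=1+\frac{y^2}{1+y}.$$

**Lemma 3.1.** *One step of (1), from the value $u>0$ with input $X$, produces $u'=u\phi(X/u)$. Moreover, $u\le u'\le\max(u,X)$ and*

$$u'^2=u^2+(1+\lambda^2)\gamma^2(X-u)_+^2,\tag{2}$$

*where $\lambda\in(0,1]$ is the weight in (1).*

*Proof.* Put $v=u+\gamma(X-u)$.

*Case 1: $X\le u$.* Then $\lambda=1$ and $u'=u$.

*Case 2: $X>u$.* Then $\lambda=u/v$ and $u\le u'\le v\le X$. We have

$$u'=v-u+\frac{u^2}{v}=u+\frac{(v-u)^2}{v}=u\phi(X/u).$$

Therefore

$$u'^2-u^2=\frac{(v-u)^2}{v^2}\bigl(2uv+(v-u)^2\bigr)=(v-u)^2\Bigl(1+\frac{u^2}{v^2}\Bigr).\qquad\square$$

Since $X$ is a squared gradient, (2) accumulates fourth powers. This suggests defining $\rho_t$ as the positive solution of

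$$\rho_t^2=\tilde v_0^2+\gamma^2\sum_{s\le t}(X_s-\rho_t)_+^2.\tag{3}$$

The left side increases with $\rho_t$ and the right side does not. Thus the solution is unique, and for $c>0$,

$$c\ge\rho_t\iff c^2\ge\tilde v_0^2+\gamma^2\sum_{s\le t}(X_s-c)_+^2.\tag{4}$$

In particular, $\tilde v_0=\rho_0\le\rho_1\le\cdots$.

**Lemma 3.2.**

(a) *If $u\ge\rho_{t-1}$ and $u'\ge u\phi(X_t/u)$, then $u'\ge\rho_t$.*

(b) *For all weights $\omega_s\ge0$,*

$$\sum_{s\le t}\omega_sX_s\le\rho_t\Bigl(\sum_{s\le t}\omega_s+\gamma^{-1}\Bigl(\sum_{s\le t}\omega_s^2\Bigr)^{1/2}\Bigr).$$

*Proof.* (a) By (2) and (4),

$$u'^2\ge u^2+\gamma^2(X_t-u)_+^2\ge\tilde v_0^2+\gamma^2\sum_{s\le t}(X_s-u)_+^2.$$

Since $u'\ge u$, the inequality remains true with $u'$ in place of $u$ on the right. Now apply (4).

(b) Write $X_s\le\rho_t+(X_s-\rho_t)_+$, and apply the Cauchy–Schwarz inequality and (3). $\square$

**Theorem 3.3.** *For all inputs and all $t$,*

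$$\rho_t\le\tilde v_t\le\sqrt3\,\rho_t.\tag{5}$$

*Let $k=\lceil\gamma^{-2}\rceil$, and let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the first $t$ inputs in decreasing order, padded with zeros. Then*

$$\frac N3\le\rho_t\le N,\qquad\text{where}\quad N^2=\tilde v_0^2+\gamma^2\sum_{j\le k}X_{(j)}^2 .$$

*Proof.* The first inequality in (5) follows from Lemma 3.2(a) by induction. For the second, put $\rho=\rho_t$. We show by induction on $s\le t$ that

$$\tilde v_s^2\le\rho^2+2\gamma^2\sum_{j\le s}(X_j-\rho)_+^2.\tag{6}$$

This holds for $s=0$. If $\tilde v_{s-1}\ge\rho$, the induction step follows from (2). If $\tilde v_{s-1}$ and $X_s$ are both at most $\rho$, then $\tilde v_s\le\rho$.

It remains to treat $\tilde v_{s-1}<\rho<X_s$. Here $\tilde v_s=F(\tilde v_{s-1})$, where

$$F(u)=\gamma(X_s-u)+\frac{u^2}{(1-\gamma)u+\gamma X_s}.$$

A square divided by a positive affine function is convex, so $\tilde v_s\le\max(F(0),F(\rho))$. By (2),

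$$F(\rho)^2\le\rho^2+2\gamma^2(X_s-\rho)^2.$$

The same bound holds at the other endpoint, because $\gamma\le1/2$ and

$$F(0)^2=\gamma^2X_s^2\le2\gamma^2\rho^2+2\gamma^2(X_s-\rho)^2.$$

This proves (6). Taking $s=t$ and using (3) gives $\tilde v_t^2\le3\rho^2$.

Next, $\gamma^2k\ge1$ implies $X_{(k)}\le N$. Hence only the $k$ largest inputs can contribute to (4) at $c=N$, and $\rho\le N$ follows. Finally, $X_{(j)}\le(X_{(j)}-\rho)_++\rho$, so the triangle inequality in $\mathbb R^{k+1}$ gives $N\le\rho+\gamma\sqrt k\,\rho\le3\rho$. $\square$

The comparison of $\rho_t$ with $N$ is a standard type of interpolation estimate; compare [10].

**Remark 3.4.** The number $\rho_t$ does not depend on the order of the inputs. Hence reordering the gradients changes the second moment of C-Adam by a factor of at most $\sqrt3$.

AMSGrad, as defined in [3], has no such bound uniformly in $\beta_2$. Take $\lceil1/\gamma\rceil$ unit gradients and let all others be zero. Its second moment is at least $1-1/e$ if the unit gradients are consecutive, and arbitrarily close to $\gamma$ if they are far apart.

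For $t\le\gamma^{-2}$, the theorem gives $\tilde v_t\asymp\tilde v_0+\gamma(\sum_{s\le t}g_s^4)^{1/2}$ in each coordinate. In this period C-Adam is an $\ell_4$ version of AdaGrad. The classification experiments in [4, Table 1] have $\gamma^{-2}=10^6$ and at most 3500 iterations, so they lie entirely in this period.

We now pass to matrices. Put $w(q)=(\phi(q)-1)/q$, with $w(0)=0$.

> **Algorithm 1: Full-Matrix C-Adam**
>
> Initialize $m_0=0$, $\tilde V_0=\epsilon I$ and $x_1$ in the feasible set $\Omega$. For $t=1,\dots,T$:
>
> 1. $g_t=\nabla f_t(x_t)$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 2. $q_t=g_t^\top\tilde V_{t-1}^{-1}g_t$.
> 3. $\tilde V_t=\tilde V_{t-1}+w(q_t)\,g_tg_t^\top$.
> 4. $x_{t+1}$ is the projection of $x_t-\alpha_t\tilde V_t^{-1/2}m_t$ onto $\Omega$ in the norm $\|\tilde V_t^{1/4}\cdot\|$, with matrix powers taken in the spectral sense.

Steps 2 and 3 cost $O(d^2)$ operations by the Sherman–Morrison formula. They require neither $T$ nor $\kappa$. The next lemma shows that they involve no arbitrary choice.

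**Lemma 3.5.** *The map $\Phi(V,g)=V+w(g^\top V^{-1}g)gg^\top$, for $V\succ0$, is the only map with the following two properties.*

1. *$\Phi(AVA^\top,Ag)=A\Phi(V,g)A^\top$ for every invertible $A$.*
2. *It agrees with the coordinatewise C-Adam update when $V$ is diagonal and $g$ has at most one nonzero entry.*

*Proof.* The stated map has property 1 because $g^\top V^{-1}g$ is invariant, and property 2 by Lemma 3.1. Conversely, given $V$ and $g$, choose $A$ with $AVA^\top=I$ and $Ag=\sqrt q\,e_1$, where $q=g^\top V^{-1}g$. Property 2 forces

$$\Phi(I,Ag)=\operatorname{diag}(\phi(q),1,\dots,1)=I+w(q)(Ag)(Ag)^\top.$$

Property 1 then determines $\Phi(V,g)$. $\square$

Write $\rho_t(z)$ for the solution of (3) along the direction $z$, and put $\eta(q)=1-1/\phi(q)$. Note that $0\le\eta(q)\le\min\{1,\log\phi(q)\}$.

**Lemma 3.6.** *Let $V\succ0$, $q=g_t^\top V^{-1}g_t$ and $V'=\Phi(V,g_t)$.*

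(a) *We have $w(q)\le\eta(q)$ and $w(q)^2\le\gamma^2\eta(q)$.*

(b) *We have $\det V'=\phi(q)\det V$.*

(c) *If $V[z]\ge\rho_{t-1}(z)$, then $V'[z]\ge\rho_t(z)$.*

*Proof.* (a) Both $w$ and $\eta$ vanish for $q\le1$. For $q>1$, we have $\phi(q)\le1+y\le q$, which gives $w\le\eta$. Substituting $q=1+y/\gamma$ yields

$$w=\gamma\cdot\frac y{1+y}\cdot\frac y{\gamma+y},\qquad \eta=\frac{y^2}{1+y+y^2}.$$

Hence $w^2\le\gamma^2y^2/(1+y)^2\le\gamma^2\eta$. The formula also shows that $w$ is non-decreasing in $q$.

(b) The determinant is multiplied by $1+qw(q)=\phi(q)$.

(c) Put $u=V[z]$ and $X=\langle g_t,z\rangle^2$. The Cauchy–Schwarz inequality gives $X\le qu$. Therefore

$$V'[z]=u+w(q)X\ge u+w(X/u)X=u\phi(X/u),$$

and Lemma 3.2(a) applies. $\square$

**Theorem 3.7.** *For any gradient sequence, let $\ell=\log\det(\tilde V_T/\epsilon)$. For all $t\le T$ and $z\ne0$,*

$$\rho_t(z)\le\tilde V_t[z]\le\bigl(1+\Psi(\min\{T,\ell\})\bigr)\rho_t(z).\tag{7}$$

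*Consequently, $V_t=\sqrt3\,\tilde V_t$ is a non-decreasing online rule with distortion at most $7\Psi(\min\{T,L\})$.*

*Proof.* The lower bound in (7) follows from Lemma 3.6(c) by induction.

Put $n=\min\{T,\ell\}$ and $w_s=w(q_s)$. Lemma 3.6(b) gives $\sum_s\log\phi(q_s)=\ell$, so $\sum_s\eta(q_s)\le n$. By Lemma 3.6(a) and the Cauchy–Schwarz inequality,

$$\sum_sw_s^2\le\gamma^2n,\qquad \sum_sw_s\le\min\{n,\gamma\sqrt{nT}\}.$$

Now $\tilde V_t[z]=\epsilon\|z\|^2+\sum_{s\le t}w_sX_s$ and $\epsilon\|z\|^2\le\rho_t(z)$. Lemma 3.2(b) gives the upper bound in (7).

Suppose that the range is at most $\kappa$. By (5) and (7), every eigenvalue of $\tilde V_T/\epsilon$ is at most $(1+\sqrt\ell+\ell)\kappa\le2(1+\ell)\kappa$. Using $\log a\le\log(2d)+a/(2d)-1$ with $a=1+\ell$, we obtain

$$\ell\le d\log\bigl(2\kappa(1+\ell)\bigr)\le d\log(4d\kappa)+\frac{1+\ell}2-d.$$

Hence $\ell\le2d\log(4d\kappa)\le3L$, since $4d\le\sqrt\kappa$. By (5) and (7), the distortion is at most

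$$\sqrt3\bigl(1+3\Psi(\min\{T,L\})\bigr)\le7\Psi(\min\{T,L\}).\qquad\square$$

**Remark 3.8.** Charging rank-one updates to a log-determinant is the method of [7, 8]. The update in [7] has weight $(1-1/q)_+$. For $1\ll q\ll1/\gamma$, our weight is approximately $\gamma^2q$, which has the form of an $\ell_4$ Lewis weight as in [8]. The line-of-sight weight satisfies both inequalities of Lemma 3.6(a), and this is what gives a bound uniform in $\beta_2$ and $T$.

## 4 Validation of Optimality on a Synthetic Problem

This section tests all online rules on one family of gradient sequences. The results are proved, and no simulations are involved.

### 4.1 Synthetic Problem

The sequence reveals a hidden direction one digit at a time. This device is classical in online learning [11], and a related obstruction in dimension at least two appears in scale-invariant learning [12].

Fix integers $1\le h\le d-1$, $J\ge1$ and $r\ge1$, and a scale $a>0$. Let $\sigma_{i,l}$ be independent uniform signs, independent of the random bits of the rule. For $i\le h$, put

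$$\theta_i=2\sum_{l\ge1}\sigma_{i,l}3^{-l},\qquad c_{i,j}=2\sum_{l=1}^j\sigma_{i,l}3^{-l},\qquad z^*=e_d+\sum_{i\le h}\theta_ie_i .$$

In round $j=0,\dots,J-1$, each of the $h$ gradients

$$g=a\,3^j(e_i-c_{i,j}e_d),\qquad i=1,\dots,h,$$

is presented $r$ times. Since $|\theta_i-c_{i,j}|\le3^{-j}$ and $|\theta_i|,|c_{i,j}|\le1$, we have

$$|\langle g,z^*\rangle|\le a,\qquad \|g\|^2\le2a^29^j,\qquad \|z^*\|^2\le d.\tag{8}$$

Let $U_j$ be the output of the rule at the end of round $j$.

**Lemma 4.1.** *Suppose that a rule forgets at most $B$ and, almost surely, satisfies*

$$U_j[e_i]\ge b\,9^j\quad(i\le h,\ j<J),\qquad V_t[z^*]\le K\quad\text{for all }t.$$

*Then $K\ge hb/2$ and $(1+B)K\ge\frac49hJb$. The same holds if fixed vectors are inserted at the start of round $0$.*

*Proof.* Let $\mathcal F_j$ be generated by the random bits of the rule and the signs $\sigma_{i,l}$ with $l\le j$. All outputs up to the end of round $j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the $\theta_i$ are independent with variance $4\sum_{l>j}9^{-l}=9^{-j}/2$.

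Write $\tau(D)=\sum_{i\le h}D_{ii}$. For an $\mathcal F_j$-measurable matrix $D\succeq0$, it follows that

$$\mathbb E\bigl(D[z^*]\mid\mathcal F_j\bigr)=D\bigl[\mathbb E(z^*\mid\mathcal F_j)\bigr]+\tfrac12\,9^{-j}\tau(D)\ge\tfrac12\,9^{-j}\tau(D).\tag{9}$$

Taking $j=0$ and $D=U_0$ proves $K\ge hb/2$.

Put $D_1=V_1$ and $D_t=V_t-(1-\delta_t)V_{t-1}$ for $t\ge2$. These matrices are positive semidefinite. Their sum over round $j$ is at least $U_j-U_{j-1}$, where $U_{-1}=0$. Summation by parts gives

$$\sum_{j<J}9^{-j}\sum_{t\text{ in round }j}\tau(D_t)\ge\sum_{j<J}9^{-j}\bigl(\tau(U_j)-\tau(U_{j-1})\bigr)\ge\frac89\sum_{j<J}9^{-j}\tau(U_j)\ge\frac89hJb.$$

By (9), $\mathbb E\sum_tD_t[z^*]\ge\frac49hJb$. On the other hand,

$$\sum_tD_t[z^*]=U_{J-1}[z^*]+\sum_{t\ge2}\delta_tV_{t-1}[z^*]\le(1+B)K.\qquad\square$$

Put $J_0=\lfloor\frac12\log_9\kappa\rfloor$. Since $\kappa>81$, we have $J_0\ge\frac14\log_9\kappa$, and therefore

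$$L/18\le(d-1)J_0\le L.\tag{10}$$

**Lemma 4.2.** *Let $J\le J_0$, $r\le\gamma^{-2}$ and $n=hJ$, and suppose $nr\le T$. A rule that forgets at most $B$ and has distortion at most $\Lambda$ satisfies*

$$\Lambda\ge\frac{\max\{\sqrt n,\ \gamma n\sqrt r\}}{12(1+B)}\qquad\text{and}\qquad\Lambda\ge\frac{\gamma h\sqrt r}{7}.$$

*Proof.* Use the synthetic sequence with $a^2=d\epsilon/(\gamma\sqrt r)$, padded with zero gradients to length $T$.

We first check its range. For a unit vector $z$, (3) and (8) give

$$\rho_T(z)^2\le\epsilon^2+4\gamma^2rha^4\sum_{j<J}81^j\le\epsilon^2\bigl(1+d^3\,81^J/20\bigr).$$

By (5), $\tilde v_T(z)^2\le\epsilon^2d^3\,81^J$. This is at most $\epsilon^2\kappa^2$, because $d^3\le\kappa$ and $81^J\le\kappa$.

Along $e_i$, round $j$ contains $r$ inputs equal to $a^29^j$. At the end of that round, (3) gives $\rho(e_i)\ge\gamma\sqrt r\,(a^29^j-\rho(e_i))$. Since $\gamma\sqrt r\le1$, it follows that

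$$U_j[e_i]\ge\rho(e_i)\ge\tfrac12d\epsilon\,9^j.$$

Along $z^*$, there are at most $nr$ nonzero inputs, each at most $a^2$. The initial value is at most $d\epsilon\le a^2$. Thus (3) gives $\rho_T(z^*)^2\le(1+n)(d\epsilon)^2$, and (4) gives $\rho_T(z^*)\le a^2$. By (5),

$$V_t[z^*]\le K:=\sqrt3\,\Lambda\,d\epsilon\,\min\Bigl\{\sqrt{2n},\frac1{\gamma\sqrt r}\Bigr\}.$$

Apply Lemma 4.1 with $b=d\epsilon/2$, and use $9\sqrt6/2<12$ and $4\sqrt3<7$. $\square$

### 4.2 Non-Decreasing Rules

**Theorem 4.3.** *Let $\Lambda^*$ be the infimum of the distortions of all non-decreasing online rules. For all $T\ge1$, $\beta_2\in[1/2,1)$, $d\ge2$ and $\kappa\ge27d^3$,*

$$\frac1{600}\,\Psi(\min\{T,L\})\le\Lambda^*\le7\,\Psi(\min\{T,L\}).$$

*The upper bound is achieved by Full-Matrix C-Adam.*

*Proof.* The upper bound is Theorem 3.7. For the lower bound, choose

$$h=\min\{d-1,T\},\qquad J=\min\{J_0,\lfloor T/h\rfloor\},\qquad n=hJ,\qquad r=\bigl\lfloor\min\{T/n,\gamma^{-2}\}\bigr\rfloor.$$

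If $T\le d-1$, then $n=T$. Otherwise $n\ge\min\{(d-1)J_0,T/2\}$. In both cases, (10) gives $n\ge\min\{T,L\}/18$.

Also $r\ge\frac12\min\{T/n,\gamma^{-2}\}$, so

$$\gamma n\sqrt r\ge\frac1{\sqrt2}\min\{\gamma\sqrt{nT},n\}.$$

Lemma 4.2 with $B=0$ now gives $\Psi(n)\le12(1+\sqrt2)\Lambda\le29\Lambda$ for every non-decreasing rule of distortion at most $\Lambda$. Finally, $\Psi(\min\{T,L\})\le18\Psi(n)$. $\square$

In dimension one, the scalar recursion itself has distortion $1$. In dimension two, the best distortion already grows without bound as $T$ and $\kappa$ increase.

### 4.3 Rules That Forget

The next theorem shows that the factor $\log\kappa$ is caused by monotonicity. It also measures how much forgetting is needed to remove it.

**Theorem 4.4.** *Let $T\ge L\gamma^{-2}$ and $B\ge0$. The infimum of the distortions of all online rules that forget at most $B$ lies between two positive absolute constants times*

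$$d+\frac{d\log\kappa}{1+B}.$$

*Proof.* For the lower bound, apply Lemma 4.2 with $h=d-1$, $J=J_0$ and $r=\lfloor\gamma^{-2}\rfloor$. By (10), $nr\le T$ and $n\ge L/18$. Also $\gamma\sqrt r\ge1/\sqrt2$. The two inequalities of that lemma give the two terms.

For the upper bound we distinguish two cases.

*Case 1: $B<1$.* Theorem 3.7 gives a rule with no forgetting and distortion at most $14L$.

*Case 2: $B\ge1$.* The function $\rho_t(z)$ is homogeneous of degree two. By (4),

$$\{z:\rho_t(z)\le1\}=\Bigl\{z:\epsilon^2\|z\|^4+\gamma^2\sum_{s\le t}\bigl(\langle g_s,z\rangle^2-1\bigr)_+^2\le1\Bigr\},$$

which is a symmetric convex body. Thus $\sqrt{\rho_t}$ is a norm. John's theorem provides $H_t$, depending only on $g_1,\dots,g_t$, with $\rho_t(z)\le H_t[z]\le d\rho_t(z)$.

Put $n=4d+6L/B$ and $W_0=\epsilon I$, and define

$$q_t=g_t^\top W_{t-1}^{-1}g_t,\qquad \mu_t=\frac{\eta(q_t)}n,\qquad W_t=(1-\mu_t)\,\Phi(W_{t-1},g_t)+\mu_tH_t.$$

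Lemma 3.6(c) and induction give $W_t[z]\ge\rho_t(z)$.

For the reverse inequality, fix $t$ and let $\pi_s=\prod_{s<j\le t}(1-\mu_j)$. Then $\pi_0+\sum_{s=1}^t\pi_s\mu_s=1$. Unrolling the recursion gives

$$W_t[z]\le\pi_0\epsilon\|z\|^2+\sum_{s=1}^t\pi_s\mu_sH_s[z]+\sum_{s=1}^t\pi_sw(q_s)X_s .$$

The first two terms total at most $d\rho_t(z)$. By Lemma 3.6(a),

$$\sum_s\pi_sw(q_s)\le n,\qquad \sum_s\pi_s^2w(q_s)^2\le\gamma^2n.$$

Lemma 3.2(b) therefore yields

$$W_t[z]\le(d+n+\sqrt n)\rho_t(z)\le2n\rho_t(z).$$

Hence $\sqrt3\,W_t$ has distortion at most $2\sqrt3\,n$, which has the required order.

It remains to bound the forgetting. Since $W_t\succeq(1-\mu_t)W_{t-1}$, it suffices to bound $\sum_t\mu_t$. By Lemma 3.6(b), together with $\mu_t\le1/2$ and $n\ge4d$,

$$\log\frac{\det W_t}{\det W_{t-1}}\ge\log\phi(q_t)+d\log(1-\mu_t)\ge(n-2d)\mu_t\ge\frac n2\,\mu_t.$$

Moreover, $2n\le20d\log\kappa\le\kappa^2$, so $\log\det(W_T/\epsilon)\le d\log(2n\kappa)\le3L$. Summing over $t$ gives $\sum_t\mu_t\le6L/n\le B$. $\square$

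### 4.4 Streaming Ellipsoids

Lemma 4.1 does not refer to C-Adam, and it also applies to the problems in [7, 8]. Let $G_t$ be the matrix with rows $g_1^\top,\dots,g_t^\top$.

**Theorem 4.5.** *Let $d\ge2$, $J\ge1$, $2<p\le\infty$ and $T=d+(d-1)J$. Consider sequences of length $T$ whose symmetric convex hull contains the unit ball and lies in the ball of radius $\sqrt d\,3^J$. Suppose that, on all such sequences, a non-decreasing online rule satisfies*

$$V_t[z]\ge\|G_tz\|_p^2\quad(t\le T),\qquad V_T[z]\le\Lambda\|G_Tz\|_p^2$$

*for every $z$. Then*

$$\Lambda\ge\frac4{27}\bigl((d-1)J\bigr)^{1-2/p}.$$

*Proof.* Present $\sqrt d\,e_1,\dots,\sqrt d\,e_d$, followed by the synthetic sequence with $h=d-1$, $r=1$ and $a=\sqrt d$. The first $d$ vectors ensure that the hull contains the unit ball, and (8) gives the outer radius.

Every presented vector satisfies $|\langle g,z^*\rangle|\le\sqrt d$. Thus Lemma 4.1 applies with $B=0$, $b=d$ and $K=\Lambda dT^{2/p}$. The claim follows from $T\le3(d-1)J$. $\square$

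**Remark 4.6.** For $p=\infty$, the function $\sqrt{V_t[z]}$ is the support function of an ellipsoid containing $\pm g_1,\dots,\pm g_t$. Non-decreasing rules are then exactly the monotonic algorithms of [7, Definition 5], with approximation factor $\sqrt\Lambda$.

Given an aspect ratio bound $R\ge3d$, take $J=\lfloor\log_3(R/\sqrt d)\rfloor$. Theorem 4.5 gives a factor $\Omega(\sqrt{d\log R})$. This matches the upper bound in [7, Theorem 3], even when randomization and unlimited memory are allowed.

## 5 Conclusion

The line-of-sight update of C-Adam computes, within a factor $\sqrt3$, a fourth-power statistic that does not depend on the order of the gradients. Its unique linearly equivariant matrix form reproduces this statistic in every direction with distortion of order $\Psi(\min\{T,d\log\kappa\})$. No non-decreasing online rule improves on this by more than an absolute constant. Over long horizons, reaching distortion $O(d)$ requires total forgetting of order $\log\kappa$, and that amount suffices.

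The constants in Theorem 4.3 have not been optimized, and the range $\kappa<27d^3$ is not treated. The trade-off in Theorem 4.4 is proved only for long horizons, and its rule stores all past gradients. The results concern the second moment itself. We make no claim about the regret or the practical performance of Algorithm 1.
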